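# Querying Conditionally Flip-flopped Samples: Batch Active Learning Without Extra Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep active learning collects labels in a few large batches. Known competitive guarantees fit this regime poorly. For a class $\mathcal H$, they either multiply the number of rounds by $\log|\mathcal H|$ or, given $R$ rounds, multiply the number of labels by about $|\mathcal H|^{1/R}$. This paper shows that neither loss is necessary against a competitor that also has $R$ rounds. We introduce the *conditional flip score* (CFS), the probability that a sample's label flips between two posterior models that agree on the batch chosen so far. Greedy CFS selection can simulate every policy with the same number of rounds, using batches that are larger by a factor $O(\log|\mathcal H|)$. This holds for every prior, pool and likelihood, and the rule runs in polynomial time for multiclass linear heads. We obtain the same factor without a prior, even under adversarial label noise, in polynomial time for each fixed $R$. For exact identification, improving the logarithm is NP-hard.

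## 1 Introduction

Active learning reduces annotation cost by choosing which samples to label. With deep networks, every round of feedback requires retraining, so labels are requested in batches that balance uncertainty against diversity (Kirsch et al., 2019; Ash et al., 2020). Cho et al. (2024) measure uncertainty by how easily a prediction flips under a perturbation of the model, which they formalize as the least disagree metric (LDM). Their algorithm, LDM-S, adds diversity by seeding and is run for 4 to 50 rounds on their benchmarks. They leave open a sample complexity guarantee and the use of posterior sampling.

The most informative guarantee compares an algorithm with the best policy for the same class and pool. For one query at a time, a ratio of $O(\log|\mathcal H|)$ is known (Dasgupta, 2004; Price & Zhou, 2023). Its batch version pays this factor in rounds (Chen & Krause, 2013). With $R$ rounds, the best ratio we know of is about $|\mathcal H|^{1/R}$ (Ghuge et al., 2021). That ratio is unavoidable against a fully sequential competitor, but it does not tell us how well $R$ rounds are being used. Appendix A reviews related work.

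This paper competes with the best $R$-round policy using exactly $R$ rounds. The difficulty is that such a policy may plan ahead, and missing one of its early queries can make all later batches useless. Our approach does not try to find its queries. It chooses a batch after which a model can answer them in place of the annotator. The contributions are as follows.

- A flip score that combines uncertainty and diversity, and a greedy rule that simulates every policy with the same number of rounds (Theorem 1).
- Prior-free $R$-round learners with competitive ratio $O(\log|\mathcal H|)$, for noiseless labels (Theorem 2) and for adversarial noise (Theorem 3).
- Lower bounds showing that these overheads are essentially necessary (Propositions 1 and 2).

## 2 Conditional Flip Score (CFS)

This section defines the score, explains how it differs from the LDM, and shows how to evaluate it.

### 2.1 Definition of CFS

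Let $\mathcal X$ be a pool of $m$ samples with a distribution $\mathcal D$ of full support, and let $\mathcal Y$ be a finite label set. The disagree metric is $\rho(h,g)=\mathcal D(\{x:h(x)\ne g(x)\})$.

An **$(R,q)$-policy** works in $R$ rounds. In each round it queries a list of at most $q$ samples, chosen using its private coins and the labels from earlier rounds. Its *transcript* consists of its coins, queries and labels. Its output is a function of the transcript.

In Sections 2 and 3, a model $\theta$ is drawn from a prior on a standard Borel space. Each query of $x$ returns an independent label from $P_\theta(\cdot\mid x)$, and each model has an associated classifier $h_\theta$. The problem is *noiseless* if the label always equals $h_\theta(x)$. Put

$$
\phi_\theta(x)=\big(\sqrt{P_\theta(y\mid x)}\big)_{y\in\mathcal Y},\qquad
d_x(\theta,\theta')=\tfrac12\|\phi_\theta(x)-\phi_{\theta'}(x)\|^2\in[0,1].
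$$

In the noiseless case, $d_x(\theta,\theta')=\mathbb I[h_\theta(x)\ne h_{\theta'}(x)]$.

**Definition 1.** Let $B$ be a list of samples that have been selected but not yet labeled. Draw $\theta$ from the current posterior, and draw pseudo-labels $Y_B$ for $B$ from $\theta$. Then draw $\theta'$ from the posterior updated with $Y_B$. The **conditional flip score** of $x$ is

$$
s(x\mid B)=\mathbb E\,d_x(\theta,\theta').
$$

For empty $B$, the score measures uncertainty. As $B$ grows, it discounts samples whose labels the batch will already explain.

### 2.2 Necessity of Averaging and Conditioning

**Averaging.** The LDM is $L(g,x)=\min\{\rho(h,g):h\in\mathcal H,\ h(x)\ne g(x)\}$. It records the cheapest flip, however unlikely that flip is.

For example, split a uniform pool into halves $A$ and $A'$. Let $\mathcal H$ contain the binary labelings that are constant on $A$ and have at most one positive in $A'$. The LDM is $1/2$ on $A$ and at most $2/m$ on $A'$. For $m>4$, ranking by LDM therefore spends $m/2$ labels before visiting $A$, although one label from $A$ gives error at most $1/m$.

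**Conditioning.** Pairwise similarity cannot detect all redundancy. Let $2^\ell-1$ samples carry the nonzero parities of $\ell$ fair bits, and let one further sample, in a random position, carry an independent fair bit.

A policy that knows this position determines all labels with one batch of size $\ell+1$. However, the labels are uniform and pairwise independent. A rule that sees only their pairwise laws includes the special sample in a batch of size $b$ with probability at most $b/2^\ell$.

### 2.3 Empirical Evaluation of CFS

Repeat the experiment in Definition 1 independently $N$ times, and let $\hat s(x\mid B)$ be the average of $d_x$. The same draws serve the whole pool. Hoeffding's maximal inequality gives $\mathbb E\max_x|\hat s-s|\le\sqrt{\ln(2m)/(2N)}$. Hence a maximizer $\hat x$ of $\hat s$ satisfies

$$
\mathbb E\,s(\hat x\mid B)\ge\max_x s(x\mid B)-\gamma,\qquad \gamma=\sqrt{2\ln(2m)/N}. \tag{1}
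$$

We set $\gamma=0$ when scores are computed exactly.

## 3 CFS-based Active Learning

This section presents the batch algorithm, CFS-S, and its guarantee.

### 3.1 CFS-S: Active Learning with CFS-Seeding

> **Algorithm 1 (CFS-S with batch size $b$).** In each round:
>
> 1. Start with an empty list $B$.
> 2. Repeat $b$ times: append to $B$ a maximizer of $\hat s(\cdot\mid B)$.
> 3. Query $B$ and update the posterior.

The algorithm does not plan for later rounds and does not use the loss function.

### 3.2 CFS-S Simulates Every Policy

**Theorem 1.** *Let $R,q,b,k$ be positive integers. Run CFS-S for $kR$ rounds. Let $I$ be the mutual information, in nats, between $\theta$ and its transcript, and put*

$$
\Delta=\frac{qI}{kb}+qR\gamma .
$$

*For every $(R,q)$-policy, with transcript $Z$, there is a randomized function $\tilde Z$ of the transcript of CFS-S such that*

$$
\mathrm{TV}\big((\theta,Z),(\theta,\tilde Z)\big)\le\beta,
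\qquad
\beta=\begin{cases}\Delta&\text{in the noiseless case,}\\ 7\sqrt\Delta&\text{in general.}\end{cases}
$$

The proof is in Appendix B. The main case is $k=1$, where both learners have the same number of rounds. If the prior is supported on $|\mathcal H|$ models, then $I\le\ln|\mathcal H|$. With accurate scores, $b=O(q\log|\mathcal H|)$ then makes $\beta$ a small constant, however large $R$ is. At the other extreme, $b=q=1$ and $k=O(\log|\mathcal H|)$ give a sequential guarantee of the classical kind.

For every loss with values in $[0,1]$, the Bayes risk after CFS-S exceeds the competitor's risk by at most $\beta$. For classification, a posterior draw suffices.

**Corollary 1.** *Suppose some $(R,q)$-policy outputs $\hat h$ with $\mathbb P[\rho(\hat h,h_\theta)>\varepsilon]\le\delta$. Then a draw $\theta'$ from the final posterior of CFS-S satisfies*

$$
\mathbb P[\rho(h_{\theta'},h_\theta)>2\varepsilon]\le2(\delta+\beta).
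$$

### 3.3 CFS-S for the Last Layer

Cho et al. perturb the last layer of a network. In that setting, CFS-S is efficient. Let the samples have rational features $z_x\in\mathbb R^p$ with $\|z_x\|\le1$. Let $\theta\in\mathbb R^{C\times p}$ have independent $\mathcal N(0,\sigma^2)$ entries, where $C=|\mathcal Y|$.

**Corollary 2.** *Take $k=1$. If the label of $x$ is $\arg\max_y(\theta z_x)_y$, then $I\le Cp\ln(mC^2)$. If it is drawn from $\mathrm{softmax}(\theta z_x)$, then*

$$
I\le\frac{Cp}{2}\Big(1+\ln\big(1+\sigma^2Rb/p\big)\Big).
$$

*In both cases, CFS-S can be implemented to within total variation $\xi$ in time polynomial in $m,C,p,R,b,N,\sigma,1/\xi$ and the bit length of the input.*

Thus, for arbitrary features, a polynomial-time learner competes with every $(R,q)$-policy in $R$ rounds, using batches of size $\tilde O(qCp)$.

## 4 Active Learning Without a Prior

We now require a guarantee for every target in an explicitly given class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $|\mathcal H|\ge2$.

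**Definition 2.** Let $q^*(R,\eta,\varepsilon)$ be the least positive integer $q$ for which some $(R,q)$-policy has the following property. For every $f\in\mathcal H$ and every fixed labeling $y:\mathcal X\to\mathcal Y$ with $\rho(y,f)\le\eta$, the policy, when answered by $y$, outputs a classifier within $\varepsilon$ of $f$ with probability at least $3/4$.

### 4.1 Noiseless Labels

**Theorem 2.** *With $\mathrm{poly}(m,|\mathcal H|,R)$ arithmetic operations, one can construct an $(R,b)$-policy with*

$$
b\le\lceil24\,q^*(R,0,\varepsilon)\ln|\mathcal H|\rceil
$$

*whose output, for every target $f\in\mathcal H$, is within $2\varepsilon$ of $f$ with probability at least $2/3$.*

The policy runs CFS-S under a prior chosen at random from a short list. The proof is in Appendix C.

### 4.2 Adversarial Noise

To handle arbitrary noise, we let each batch depend on the past only through one fitted classifier per round. For $1\le r\le R$ and every $u\in\mathcal H^{r-1}$, introduce a nonnegative measure $\nu_u$ on $\mathcal X$. Given $\mathbf g=(g_1,\dots,g_R)\in\mathcal H^R$, write

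$$
\nu_r=\nu_{(g_1,\dots,g_{r-1})},\qquad
\rho_{\mathbf g}(f)=\sum_{r=1}^R\nu_r(\{g_r\ne f\}).
$$

The **least disagree program** minimizes a real number $q\ge1$ subject to the following constraints, for every $\mathbf g$:

$$
\begin{aligned}
&\text{(a)}\quad \nu_r(\mathcal X)\le q &&\text{for all } r,\\
&\text{(b)}\quad 450\,\eta\textstyle\sum_r\nu_r(x)\le\mathcal D(x) &&\text{for all } x,\\
&\text{(c)}\quad \rho_{\mathbf g}(f)+\rho_{\mathbf g}(f')\ge1/6 &&\text{for all } f,f'\in\mathcal H\text{ with }\rho(f,f')>2\varepsilon.
\end{aligned}
$$

This is a linear program. Constraint (b) limits exposure to noise. Constraint (c) prevents two distant targets from both agreeing with the fitted classifiers.

> **Algorithm 2.** Solve the program and set $b=\lceil300\,q\ln(2|\mathcal H|/\delta)\rceil$. For $r=1,\dots,R$:
>
> 1. Make $b$ independent draws. Each is $x$ with probability $\nu_r(x)/q$ and is blank with the remaining probability. Query the nonblank draws.
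> 2. For each draw $i$, let $w_i$ be the distribution on $\mathcal H$ proportional to $e^{-M_i(h)}$. Here $M_i(h)$ counts the mistakes of $h$ on all preceding draws, including earlier rounds. Let $\mu_r$ be the average of this round's $b$ distributions.
> 3. Choose $g_r\in\mathcal H$ minimizing $\mathbb E_{h\sim\mu_r}\nu_r(\{g_r\ne h\})$.
>
> Return a minimizer $\hat f\in\mathcal H$ of $\rho_{\mathbf g}$.

**Theorem 3.** *Let $\delta\in(0,1)$ and suppose $q^*(R,150\eta,\varepsilon)$ is finite. Algorithm 2 runs in time polynomial in $m$, $|\mathcal H|^R$ and the input length. It uses $R$ rounds with*

$$
b\le\big\lceil300\,q^*(R,150\eta,\varepsilon)\ln(2|\mathcal H|/\delta)\big\rceil.
$$

*Suppose labels are drawn independently from any conditional law, possibly deterministic, under which some $f\in\mathcal H$ has error at most $\eta$. Then $\rho(\hat f,f)\le2\varepsilon$ with probability at least $1-\delta$.*

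The proof is in Appendix D. Price & Zhou (2023) have a logarithmic overhead and a constant slack in $\eta$ and $\varepsilon$, but need feedback after every query. Theorem 3 obtains both with the competitor's number of rounds, and its constants do not depend on $R$.

### 4.3 Necessity of the Overhead

**Proposition 1.** *Let $q\le d\le b$ be positive integers. There is a noiseless problem whose prior has entropy $d\ln\lceil4b/d\rceil$ with the following property. For every $(1,b)$-policy, there is a $(1,q)$-policy that it cannot simulate with total variation below $\frac1{40}\min(1,qd/b)$.*

So no rule improves the noiseless bound of Theorem 1 by more than a logarithmic factor in general.

**Proposition 2.** *Fix $R\ge2$. Consider finding a deterministic $R$-round policy of least batch size that identifies every $f\in\mathcal H$ from noiseless labels. This problem has an $O(\log|\mathcal H|)$-approximation in expected polynomial time. Approximating it within $\frac17\ln|\mathcal H|$ is NP-hard.*

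Both proofs are in Appendix E.

## 5 Conclusion

A logarithmic increase in batch size suffices to compete with any policy that has the same number of rounds. Given a prior, no planning is needed: one can greedily select the samples that remain easy to flip after conditioning on the batch.

These guarantees concern the algorithms above and do not apply to LDM-S itself. Like earlier competitive bounds, they are informative only when the enlarged label budget is smaller than the pool. The main open question is whether Theorem 3 can be attained in time polynomial in $R$.

# Appendix

## A Related Work

*Competitive analyses* of sequential querying include Hegedüs (1995) and Dasgupta (2004). We borrow from this line the device of running an optimal policy on predicted labels. Price & Zhou (2023) treat adversarial noise. Their idea of spending the noise budget on heavily queried samples is used in Appendix D.

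*Limited adaptivity* is studied by Agarwal et al. (2019), Ghuge et al. (2021) and Esfandiari et al. (2021), who compare with fully sequential policies. Chen & Krause (2013) compare policies of equal batch size and lose a logarithmic factor in rounds. Yang & Carbonell (2013) and Katz-Samuels et al. (2021) analyze batch algorithms through the disagreement coefficient and experimental design, without competing with the optimum on every class.

*Posterior-based acquisition* includes query by committee (Freund et al., 1997) and BatchBALD (Kirsch et al., 2019). CFS-S is a close relative of BatchBALD, with a variance in place of mutual information. The usual submodularity guarantee for BatchBALD concerns the information in a single batch.

Bounding residual uncertainty by a chain rule is the idea behind the *pinning lemma* (Montanari, 2008; Raghavendra & Tan, 2012). The notion of simulation in Theorem 1 is a Bayesian form of Le Cam's (1964) deficiency. What is new here is the round-by-round simulation and its linear programming form.

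## B Proof of Theorem 1: CFS-S Simulates Every Policy

Let $\mathcal F_t$ be generated by the first $t$ rounds of CFS-S, including its coins. Define the posterior variance

$$
V_t(x)=\mathbb E\Big[\big\|\phi_\theta(x)-\mathbb E[\phi_\theta(x)\mid\mathcal F_t]\big\|^2\,\Big|\,\mathcal F_t\Big].
$$

Let $s_t$ be the score used in round $t$, let $B_t=(x_1,\dots,x_b)$ be the batch, and put $S_t=\max_x s_t(x\mid B_t)$.

**Residual scores are small.** By Lemma 1(i) below and (1), for every $j\le b$,

$$
\mathbb E S_t\le\mathbb E\max_x s_t(x\mid x_{<j})\le\mathbb E\,s_t(x_j\mid x_{<j})+\gamma.
$$

Condition on $\mathcal F_{t-1}$ and the coins of round $t$. This fixes $B_t$ and leaves the posterior unchanged. By Lemma 1(ii) and the chain rule, $\sum_j s_t(x_j\mid x_{<j})$ is at most the information that the labels of $B_t$ carry about $\theta$ under this posterior. Averaging over $j$ and applying the chain rule across rounds gives

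$$
\sum_{t=1}^{kR}\mathbb E S_t\le I/b+kR\gamma. \tag{2}
$$

Put $\mathcal G_r=\mathcal F_{kr}$. By Lemma 1(i), $s_t(x\mid B_t)$ is the expectation of $V_t(x)$ given $\mathcal F_{t-1}$ and the coins of round $t$. Also, $V_t(x)$ is a supermartingale in $t$. Hence, for $k(r-1)<t\le kr$ and every $x$,

$$
\mathbb E[V_{kr}(x)\mid\mathcal G_{r-1}]\le\mathbb E[V_t(x)\mid\mathcal G_{r-1}]\le\mathbb E[S_t\mid\mathcal G_{r-1}]. \tag{3}
$$

**The simulator.** For each $r$, use fresh coins to draw $\theta_r$ from the posterior given $\mathcal G_r$. Run the competing policy with independent coins, and answer its $r$-th batch $T_r$ with fresh labels from $P_{\theta_r}$. Let $\tilde Z$ be the resulting transcript. It is a randomized function of the transcript of CFS-S.

The batch $T_r$ depends only on $\theta_1,\dots,\theta_{r-1}$ and independent coins. These models were themselves generated from $\mathcal G_{r-1}$ and independent coins. Therefore, *given $\mathcal G_{r-1}$, the batch $T_r$ is independent of $(\theta,\theta_r)$*.

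Moreover, $\theta$ and $\theta_r$ are i.i.d. given $\mathcal G_r$, so $\mathbb E[d_x(\theta,\theta_r)\mid\mathcal G_r]=V_{kr}(x)$. Averaging (3) over its $k$ values of $t$ and using (2), we obtain

$$
\mathbb E\sum_{r=1}^R\sum_{x\in T_r}d_x(\theta,\theta_r)\le\frac qk\sum_{t=1}^{kR}\mathbb E S_t\le\Delta. \tag{4}
$$

**The noiseless case.** Give the real and simulated runs the same policy coins. They coincide unless $d_x(\theta,\theta_r)=1$ for some $r$ and some $x\in T_r$. By (4), this has probability at most $\Delta$.

**The general case.** Condition on $\theta,\theta_1,\dots,\theta_R$ and the policy's coins. None of these depends on the simulated labels. Given any history, the real and simulated answers in round $r$ have product laws with Hellinger affinity

$$
\prod_{x\in T_r}\big(1-d_x(\theta,\theta_r)\big)\ge1-\sum_{x\in T_r}d_x(\theta,\theta_r).
$$

Apply Lemma 2 with $Q$ the simulated law and $P$ the real law. Averaging over the conditioning, Jensen's inequality and (4) give total variation at most $7\sqrt\Delta$. ∎

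### B.1 Supporting Lemmas and Proofs

**Lemma 1.** *Under the current posterior:*

*(i) $s(x\mid B)=\mathbb E\|\phi_\theta(x)-\mathbb E[\phi_\theta(x)\mid Y_B]\|^2$, and this cannot increase when $B$ is extended.*

*(ii) $s(x\mid B)\le I(\theta;Y_x\mid Y_B)$, where $Y_x$ is a fresh label of $x$.*

*Proof.* Given $Y_B$, the models $\theta$ and $\theta'$ are i.i.d. This gives the identity in (i). Monotonicity follows from the law of total variance.

For (ii), let $\bar P$ be the law of $Y_x$ given $Y_B$. The conditional mean minimizes squared error, so

$$
s(x\mid B)\le\mathbb E\big\|\phi_\theta(x)-\sqrt{\bar P}\big\|^2\le\mathbb E\,\mathrm{KL}\big(P_\theta(\cdot\mid x)\,\|\,\bar P\big)=I(\theta;Y_x\mid Y_B).
$$

The middle step uses $\mathrm{KL}(P\|Q)\ge-2\ln\sum\sqrt{PQ}\ge\|\sqrt P-\sqrt Q\|^2$. ∎

The next lemma is a form of the Hellinger chain rule (cf. Jayram, 2009). We include a proof.

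**Lemma 2.** *Let $P,Q$ be laws of a finite-valued sequence $(z_1,\dots,z_R)$, given by conditional kernels $p_r,q_r$. Put $a_r=1-\sum_z\sqrt{p_r(z)q_r(z)}$, a function of the past, and $A=\mathbb E_Q\sum_r a_r$. Then $\mathrm{TV}(P,Q)\le7\sqrt A$.*

*Proof.* Work under $Q$. Let $U_r=\sqrt{p_r(z_r)/q_r(z_r)}$ and $M_r=\prod_{j\le r}U_j$. Given the past, $U_r$ has mean $1-a_r$ and second moment at most $1$, so its variance is at most $2a_r$.

Let $\tau$ be the first $r$ with $M_r>2$, or $R$ if there is none. Then

$$
M_\tau-1=\sum_{r\le\tau}M_{r-1}(U_r-1+a_r)-\sum_{r\le\tau}M_{r-1}a_r.
$$

The first sum is a stopped martingale with second moment at most $8A$. The second has mean at most $2A$. Also, $(1-M_R)_+\le|M_\tau-1|$, because the right side exceeds $1$ when $\tau<R$. Therefore

$$
\mathrm{TV}(P,Q)=\mathbb E(1-M_R^2)_+\le2\,\mathbb E|M_\tau-1|\le2\sqrt{8A}+4A.
$$

This is at most $7\sqrt A$ when $\sqrt A\le1/7$. Otherwise the claim is trivial. ∎

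### B.2 Proof of Corollary 1

Let $\tilde h$ be the competitor's output on $\tilde Z$. Theorem 1 gives $\mathbb P[\rho(\tilde h,h_\theta)>\varepsilon]\le\delta+\beta$. Given the transcript of CFS-S, the variables $\theta,\theta',\tilde h$ are independent, and the first two have the same law. So the same bound holds for $\theta'$. The triangle inequality and a union bound finish the proof. ∎

### B.3 Proof of Corollary 2

**Argmax labels.** Almost surely, the labeling of the pool is determined by the cell of $\theta$ in an arrangement of at most $m\binom C2$ hyperplanes in $\mathbb R^{Cp}$. There are at most $(mC^2)^{Cp}$ cells. The transcript depends on $\theta$ only through this labeling, which gives the bound on $I$.

**Softmax labels.** Let $W$ be the transcript. Put $\tilde\theta=\theta+G$, where $G$ has $\mathcal N(0,v)$ entries independent of everything else. Then

$$
I(\theta;W)\le I(\theta;\tilde\theta)+I(\theta;W\mid\tilde\theta).
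$$

The first term is $\frac{Cp}{2}\ln(1+\sigma^2/v)$. The second is at most the expected KL divergence between the transcript laws under $\theta$ and $\tilde\theta$.

The Hessian of log-sum-exp is at most the identity, so a query of $x$ contributes at most $\frac12\|Gz_x\|^2$ to this divergence. The queries made under $\theta$ are independent of $G$, so the expected total is at most $RbCv/2$. Take $v=p/(Rb)$.

**Running time.** We use the following consequence of Lovász & Vempala (2007). Consider a log-concave density on a convex body, given by evaluation and membership oracles together with inner and outer balls. It can be sampled within total variation $\xi'$ in time polynomial in the dimension, $1/\xi'$, the oscillation of the log-density, and the logarithm of the ratio of the radii.

Rescale so that the prior is standard Gaussian. Every posterior used by CFS-S is log-concave.

- For argmax labels, the posterior is the prior restricted to a full-dimensional rational cone. Linear programming finds an inner ball of radius $2^{-\mathrm{poly}}$ in the cone's intersection with the unit ball. The norm of $\theta$ has the same law as under the prior.
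- For softmax labels, the log-likelihood is nonpositive, is at least $-Rb\ln C$ at the origin, and has polynomial Lipschitz constant. So the posterior density is at most $e^{\mathrm{poly}}$ times the prior density.

In both cases, truncation at a polynomial radius loses at most $\xi'$ of the mass, and the sampler applies. The algorithm needs at most $2NRb+1$ draws, so $\xi'=\xi/(4NRb+2)$ suffices. ∎

## C Proof of Theorem 2: Removing the Prior

Write $n=|\mathcal H|$ and $q^*=q^*(R,0,\varepsilon)$, and suppose $b\ge24q^*\ln n$.

Fix a prior on $\mathcal H$. Exact scores can be computed by partitioning the surviving hypotheses according to their labels on $B$. With fixed tie-breaking, CFS-S is therefore a decision tree with at most $n$ leaves, computable in polynomial time. At each leaf, output a member of $\mathcal H$ whose $2\varepsilon$-ball has the largest posterior mass. Say that the tree *succeeds* on $f$ if its output is within $2\varepsilon$ of $f$.

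Apply Theorem 1 with $k=1$ and $\gamma=0$ to the policy defining $q^*$. Its simulated output is within $\varepsilon$ of the target with probability at least $3/4-1/24$. Every $\varepsilon$-ball that meets $\mathcal H$ lies in a $2\varepsilon$-ball centered in $\mathcal H$. Hence, for every prior, the corresponding tree succeeds with probability at least $17/24$.

We now use multiplicative weights, as in Freund & Schapire (1999). For $n$ experts and losses in $[0,1]$, exponential weights has regret at most $\sqrt{(T/2)\ln n}$ over $T$ steps (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Treat the hypotheses as experts. At each step, build the tree for the current weights, and give loss $1$ to exactly the hypotheses on which it succeeds.

With $T=\lceil288\ln n\rceil$, the fraction of trees that succeed on any given $f$ is at least

$$
\frac{17}{24}-\sqrt{\frac{\ln n}{2T}}\ge\frac23.
$$

The final policy runs one of these trees, chosen uniformly. Its guarantee can be checked exactly without requesting labels, so we try $b=1,2,\dots$ until the check passes. Since $q^*\le m$, this takes polynomial time. ∎

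## D Proof of Theorem 3: Adversarial Noise

### D.1 The Program Is Feasible

Let $\mathcal A$ be a policy attaining $q^*=q^*(R,150\eta,\varepsilon)$. We construct a solution with $q=q^*$. Put $\lambda=1/(450\eta)$. If $\eta=0$, take $\lambda=\infty$, so that no sample is ever saturated below.

Fix $\mathbf g$. We define measures $\nu_r$ and answer functions $a_r:\mathcal X\to\mathcal Y$ by induction. Let $\alpha_r(x)$ be the probability that $\mathcal A$ queries $x$ in round $r$ when each earlier round $j$ is answered by $a_j$. Set

$$
\nu_r(x)=\min\Big\{\alpha_r(x),\ \lambda\mathcal D(x)-\sum_{j<r}\nu_j(x)\Big\}.
$$

Call $x$ *saturated at $r$* if $\sum_{j\le r}\nu_j(x)=\lambda\mathcal D(x)$.

- If $x$ is not saturated at $r$, set $a_r(x)=g_r(x)$. In this case $\nu_r(x)=\alpha_r(x)$.
- If $x$ is saturated at $r$, let $a_r(x)$ be the plurality of $g_1(x),\dots,g_r(x)$ with weights $\nu_1(x),\dots,\nu_r(x)$. Break ties by a fixed order on $\mathcal Y$. All later weights at $x$ vanish, so this answer never changes.

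The measure $\nu_r$ depends only on $g_1,\dots,g_{r-1}$, as required. Constraints (a) and (b) hold by construction.

To check (c), fix $f\in\mathcal H$. Define a labeling $y_f$ that equals $a_R$ on the samples saturated at $R$ and equals $f$ elsewhere. Let $E=\{y_f\ne f\}$. At each $x\in E$, the label $f(x)$ has at most half of the total weight $\lambda\mathcal D(x)$. Consequently,

$$
\sum_r\nu_r(E)\le2\rho_{\mathbf g}(f),\qquad \mathcal D(E)\le900\,\eta\,\rho_{\mathbf g}(f). \tag{5}
$$

Run $\mathcal A$ twice with the same coins, once with answers $a_1,\dots,a_R$ and once with answers $y_f$. The runs can differ only if, in some round $r$, the first run queries an unsaturated $x$ with $g_r(x)\ne y_f(x)$. Such an $x$ lies in $\{g_r\ne f\}\cup E$. By a union bound and (5), the runs differ with probability at most $3\rho_{\mathbf g}(f)$.

Now suppose $\rho_{\mathbf g}(f)+\rho_{\mathbf g}(f')<1/6$. By (5), both $y_f$ and $y_{f'}$ have noise at most $150\eta$. The run answered by $a_1,\dots,a_R$ therefore ends within $\varepsilon$ of both $f$ and $f'$ with probability at least

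$$
\tfrac12-3\rho_{\mathbf g}(f)-3\rho_{\mathbf g}(f')>0.
$$

Thus $\rho(f,f')\le2\varepsilon$, which proves (c). The bound on $b$ follows. The program has size $\mathrm{poly}(m,|\mathcal H|^R)$, which gives the running time.

### D.2 Sampling From a Feasible Solution

Let $\mathbf g$ be the sequence produced by Algorithm 2, and put

$$
e_r(h)=\sum_x\nu_r(x)\,\mathbb P[Y\ne h(x)\mid x].
$$

Constraint (b) gives $\sum_r e_r(f)\le1/450$. If $\eta=0$, this sum is zero because $\mathcal D$ has full support.

For draw $i$, let $\ell_i$ be the $w_i$-mass of the hypotheses that misclassify it, and let $\ell_i^f$ indicate a mistake by $f$. Both are zero for a blank draw. Write $\bar\ell_i$ and $\bar\ell_i^f$ for their expectations given all preceding draws and labels. Then

$$
\sum_i\bar\ell_i=\frac bq\sum_r\mathbb E_{h\sim\mu_r}e_r(h),\qquad
\sum_i\bar\ell_i^f=\frac bq\sum_r e_r(f). \tag{6}
$$

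We use the weighted majority argument of Littlestone & Warmuth (1994). Draw $i$ multiplies the total unnormalized weight by $1-(1-e^{-1})\ell_i\le e^{-\ell_i/2}$. The total starts at $|\mathcal H|$ and is always at least the weight of $f$. Hence

$$
\sum_i\ell_i\le2\sum_i\ell_i^f+2\ln|\mathcal H|. \tag{7}
$$

Because the weights are carried across rounds, the term $\ln|\mathcal H|$ is paid only once.

A variable $U\in[0,1]$ with mean $u$ satisfies $\mathbb Ee^{U}\le e^{2u}$ and $\mathbb Ee^{-U}\le e^{-u/2}$. Apply Markov's inequality to the two resulting exponential supermartingales. With probability at least $1-\delta$,

$$
\sum_i\ell_i^f\le2\sum_i\bar\ell_i^f+\ln\frac2\delta,\qquad
\sum_i\bar\ell_i\le2\sum_i\ell_i+2\ln\frac2\delta.
$$

On this event, (7) gives $\sum_i\bar\ell_i\le8\sum_i\bar\ell_i^f+6\ln(2|\mathcal H|/\delta)$.

Wherever $h$ and $f$ disagree, at least one of them is wrong, so $\nu_r(\{h\ne f\})\le e_r(h)+e_r(f)$. By (6) and the choice of $b$,

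$$
\sum_r\mathbb E_{h\sim\mu_r}\nu_r(\{h\ne f\})\le\frac9{450}+\frac{6q}{b}\ln\frac{2|\mathcal H|}{\delta}\le\frac1{25}.
$$

The triangle inequality and the choice of $g_r$ give

$$
\nu_r(\{g_r\ne f\})\le2\,\mathbb E_{h\sim\mu_r}\nu_r(\{h\ne f\}).
$$

Therefore $\rho_{\mathbf g}(\hat f)\le\rho_{\mathbf g}(f)\le2/25$. Their sum is below $1/6$, so (c) implies $\rho(\hat f,f)\le2\varepsilon$. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Proposition 1

Let $M=\lceil4b/d\rceil$, so that $4\le M\le5b/d$. Take the pool $[d]\times[M]$, draw $\theta$ uniformly from $[M]^d$, and give $(i,z)$ the label $\mathbb I[\theta_i=z]$.

Fix a batch of at most $b$ samples. At least half of the $d$ rows receive at most $M/2$ queries. Call the unqueried samples in those rows *exposed*. They form at least a quarter of the pool.

An exposed sample $(i,z)$ shares its row with another unqueried sample $(i,z')$. The cases $\theta_i=z$ and $\theta_i=z'$ give the same observations. So every guess of the label of $(i,z)$ errs with probability at least $1/M$.

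Form $T$ by choosing $q$ distinct rows uniformly and one uniform sample in each. Let $J$ be the number of exposed samples in $T$, so that $\mathbb EJ\ge q/4$. The rows are independent. By concavity in $J$, the best guess of the labels of $T$ errs with probability at least

$$
\mathbb E\big[1-(1-1/M)^J\big]\ge\tfrac14\big(1-(1-1/M)^q\big)\ge\tfrac1{40}\min(1,qd/b).
$$

Average over the policy's coins and then fix a $T$ attaining this bound. The competitor queries $T$. Its true labels are a function of $\theta$, so the total variation of any simulation is at least the guessing error. ∎

### E.2 Proof of Proposition 2

**Approximation.** Apply Theorem 3 with $\eta=\varepsilon=0$ and $\delta=1/(2|\mathcal H|)$. With probability at least $1/2$, one choice of coins works for all targets. This can be checked in polynomial time, and we repeat until it holds. Since $q^*(R,0,0)$ is at most the deterministic optimum, the ratio is $O(\log|\mathcal H|)$.

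**Hardness.** We adapt the standard reduction from set cover (cf. Laber & Nogueira, 2004; Price & Zhou, 2023). For every $c<1$, approximating set cover on $n$ elements within $c\ln n$ is NP-hard (Dinur & Steurer, 2014).

Take $n$ disjoint copies of an instance. This preserves approximation ratios, and gives a universe $U$ of size $n^2$ with optimum $K\ge n$. Assign the elements distinct binary names of length $\ell=\lceil\log_2|U|\rceil$.

The pool consists of pairs $(S,j)$, where $S$ is a set of the instance and $0\le j\le\ell$. The class contains the zero labeling and, for each $u\in U$, the labeling

$$
h_u(S,0)=\mathbb I[u\in S],\qquad h_u(S,j)=\mathbb I[u\in S]\cdot\mathrm{bit}_j(u)\quad(j\ge1).
$$

One policy queries $(S,0)$ for the sets of an optimal cover during the first $R-1$ rounds. If it finds a positive label, it reads the name of $u$ in the last round. Its batch size is

$$
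\max\{\lceil K/(R-1)\rceil,\ell\}\le3K/R
$$

for all large $n$.

Conversely, run any correct deterministic $(R,b)$-policy on the zero labeling. The sets it touches must cover $U$, since otherwise some $h_u$ would produce the same transcript. This yields a cover of size at most $Rb$.

An $\alpha$-approximation for the batch size thus gives a $3\alpha$-approximation for set cover. As $|\mathcal H|=n^2+1$, taking $\alpha=\frac17\ln|\mathcal H|$ gives the ratio $(\frac67+o(1))\ln n$, which is NP-hard to achieve. ∎
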